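# A short proof of strong convergence for an inertial Tseng extragradient method for pseudomonotone variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uzor, Alakoya and Mewomo stated a strong convergence theorem for a self-adaptive inertial Tseng method in Hilbert space. The method seeks a solution of a variational inequality, with a pseudomonotone, Lipschitz and sequentially weakly continuous operator, that is also a fixed point of a $\tau$-demicontractive map $U$ with $I-U$ demiclosed at zero. We give a short, self-contained proof that needs no preliminary bound on the iterates, no recursion for the squared error and no auxiliary lemma on real sequences. One hypothesis has to be corrected. The published argument tacitly keeps the relaxation parameters $\beta_n$ away from $1-\tau$, and we show that the theorem is false as printed. We prove it under the printed hypotheses together with $\alpha_n=o(1-\tau-\beta_n)$, where $\alpha_n$ are the viscosity parameters. This is weaker than the tacit assumption, and $o$ cannot be replaced by $O$.

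**Keywords:** Tseng's extragradient method, pseudomonotone operator, demicontractive map, viscosity method, strong convergence

**MSC 2020:** 47J25, 65K15, 65J15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,U:H\to H$. Write

$$VI(C,A)=\{q\in C:\langle Aq,x-q\rangle\ge0\ \text{ for all }x\in C\},\qquad F(U)=\{q\in H:Uq=q\}.$$

The problem considered here is to approximate a point of $\Omega=VI(C,A)\cap F(U)$.

**Definition 1.1.** The operator $A$ is

(1) *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$;

(2) *sequentially weakly continuous on $C$* if $Ay_k\rightharpoonup Aq$ whenever $\{y_k\}\subset C$ and $y_k\rightharpoonup q$.

Tseng's method [1] solves monotone variational inequalities with one projection per step, and it converges weakly. Strong convergence can be obtained by adding a viscosity term, as in Moudafi [2] and Marino and Xu [3]. Thong and Hieu [4] combined the two ideas for monotone $A$ and demicontractive $U$. Inertial versions for pseudomonotone $A$ were given by Tan and Qin [5], without $U$, and by Cai, Dong and Peng [6], with $U$ nonexpansive. Uzor, Alakoya and Mewomo [7] then treated pseudomonotone $A$ and demicontractive $U$ together, with inertia and an adaptive step size. Their main result, [7, Theorem 4.4], is the subject of this paper.

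The proofs in [5,7] bound the iterates by induction, derive a recursion for the squared error, and apply a lemma of Saejung and Yotkaew [8]. That lemma is a refinement of the two-case argument of Maingé [9]. To show that weak cluster points lie in $VI(C,A)$, they use an argument going back to Vuong [10] (see also [11]). It moves the test point by a vanishing multiple of $Ay_k/\|Ay_k\|^2$.

Results of this type can also be approached through general theorems on strongly quasi-nonexpansive sequences [12–14]. This moves the work into the cited theorem. For example, the short proof of [14, Theorem 2.3] again consists of a boundedness step, a squared recursion and the same sequence lemma.

Our proof differs in the following ways.

(i) We show directly that each sufficiently late step either ends close to the limit or reduces the distance to it by a fixed multiple of $\alpha_n$. A single inequality, (12) below, replaces the boundedness induction, the squared recursion and the sequence lemma.

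(ii) Weak cluster points are identified by testing at one fixed point of a segment in $C$. No moving test points, auxiliary indices or separate cases for vanishing values of $A$ occur.

(iii) The only outside results used are the basic properties of metric projections, Banach's contraction principle, and standard facts on weak convergence.

The hypotheses of [7] allow $\beta_n\to1-\tau$, and then the conclusion can fail. No proof of the statement exactly as printed is therefore possible. We add condition (B3) below, which holds whenever $\limsup\beta_n<1-\tau$, as the proof in [7] requires. No other hypothesis is added.

Section 2 fixes the basic facts, and Section 3 states the algorithm and the hypotheses. Section 4 contains the proof, Section 5 the counterexample, and Section 6 a summary.

## 2 Preliminaries

For a nonempty closed convex set $K\subset H$, the metric projection $P_K$ is nonexpansive, and

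$$u=P_Kv\iff u\in K\ \text{ and }\ \langle v-u,x-u\rangle\le0\ \text{ for all }x\in K.\tag{1}$$

**Definition 2.1.** For $0\le\tau<1$, the map $U$ is *$\tau$-demicontractive* if $\|Ux-q\|^2\le\|x-q\|^2+\tau\|x-Ux\|^2$ for all $x\in H$ and $q\in F(U)$. After expanding the square, this inequality reads

$$2\langle x-Ux,x-q\rangle\ge(1-\tau)\|x-Ux\|^2.\tag{2}$$

The map $I-U$ is *demiclosed at zero* if $z_k\rightharpoonup q$ and $z_k-Uz_k\to0$ imply $q\in F(U)$.

The next lemma is standard (see [15] for its first part). We include the proof.

**Lemma 2.2.** *If $A$ is continuous and pseudomonotone and $U$ is $\tau$-demicontractive, then $\Omega$ is closed and convex.*

*Proof.* A point $q\in C$ lies in $VI(C,A)$ exactly when $\langle Ax,x-q\rangle\ge0$ for all $x\in C$. Necessity is pseudomonotonicity. For sufficiency, replace $x$ by $q+t(x-q)$, divide by $t$ and let $t\downarrow0$. Similarly, $q\in F(U)$ exactly when (2) holds for all $x\in H$; for sufficiency take $x=q$. All these conditions are closed and convex in $q$. □

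## 3 The algorithm

Conditions (A1)–(A6), (B1) and (B2) are those of [7].

**Condition A**

(A1) $C$ is nonempty, closed and convex.

(A2) $\Omega\ne\varnothing$.

(A3) $A$ is pseudomonotone and $L$-Lipschitz on $H$, and sequentially weakly continuous on $C$.

(A4) $U$ is $\tau$-demicontractive, and $I-U$ is demiclosed at zero.

(A5) $D:H\to H$ is bounded and linear, and $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$.

(A6) $f:H\to H$ is $\rho$-Lipschitz with $\rho\in(0,1)$, and $0<\gamma<\bar\gamma/\rho$.

**Condition B**

(B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(B2) $\varepsilon_n>0$, $\varepsilon_n/\alpha_n\to0$, and $a<\beta_n<1-\tau$ for some $a>0$.

(B3) $\alpha_n/(1-\tau-\beta_n)\to0$.

**Algorithm 3.1** ([7, Algorithm 3.1]). Fix $\delta>0$, $\psi_1>0$, $\phi\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$, choose $\delta_n\in[0,\delta]$ with $\delta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and set

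$$
\begin{aligned}
r_n&=x_n+\delta_n(x_n-x_{n-1}),\\
y_n&=P_C(r_n-\psi_nAr_n),\\
z_n&=y_n-\psi_n(Ay_n-Ar_n),\\
g_n&=(1-\beta_n)z_n+\beta_nUz_n,\\
x_{n+1}&=\alpha_n\gamma f(r_n)+(I-\alpha_nD)g_n,\\
\psi_{n+1}&=\begin{cases}\min\left\{\psi_n,\dfrac{\phi\|r_n-y_n\|}{\|Ar_n-Ay_n\|}\right\}&\text{if }Ar_n\ne Ay_n,\\ \psi_n&\text{otherwise.}\end{cases}
\end{aligned}
$$

In [7] there is a separate instruction to put $z_n=r_n$ when $y_n=r_n$. The formula above gives the same value.

**Remark 3.2.** Equation (40) of [7] deduces $\|z_n-Uz_n\|\to0$ from $\beta_n(1-\tau-\beta_n)\|z_n-Uz_n\|^2\to0$ along a subsequence. This step needs $1-\tau-\beta_n$ to be bounded away from zero, which (B2) does not ensure. Such a bound, together with (B1), implies (B3). So Theorem 4.3 below covers every case in which that step is justified, and it also allows $\beta_n$ to approach $1-\tau$ slowly.

## 4 Convergence analysis

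Conditions A and B are in force throughout this section. Fix $\kappa\in(\gamma\rho,\bar\gamma)$ and put $\mu=\kappa-\gamma\rho>0$. Since $\|x-tDx\|^2\le(1-2t\bar\gamma+t^2\|D\|^2)\|x\|^2$ and $\kappa<\bar\gamma$,

$$\|I-tD\|\le1-t\kappa\quad\text{for all small }t>0.\tag{3}$$

**Lemma 4.1.** *Let $\{y_k\}\subset C$ be any sequence with $y_k\rightharpoonup q$ and $\liminf_k\langle Ay_k,x-y_k\rangle\ge0$ for every $x\in C$. Then $q\in VI(C,A)$.*

*Proof.* We have $q\in C$ because $C$ is weakly closed. Suppose that $\langle Aq,x-q\rangle<0$ for some $x\in C$. By continuity, there is $t\in(0,1)$ such that $v=q+t(x-q)$ satisfies $\langle Av,x-q\rangle<0$. Then $\langle Av,v-y_k\rangle\to t\langle Av,x-q\rangle<0$, so pseudomonotonicity forces $\langle Ay_k,v-y_k\rangle<0$ for large $k$. For these $k$, using $Ay_k\rightharpoonup Aq$,

$$\langle Ay_k,x-y_k\rangle<\langle Ay_k,x-v\rangle\longrightarrow(1-t)\langle Aq,x-q\rangle<0.$$

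This contradicts the hypothesis. □

**Lemma 4.2.** *We have $\inf\psi_n>0$ and*

$$\langle r_n-z_n,x-y_n\rangle\le\psi_n\langle Ay_n,x-y_n\rangle\qquad(x\in C).\tag{4}$$

*Fix $\theta\in(\phi,1)$. For all large $n$ and all $p\in\Omega$,*

$$\|z_n-y_n\|\le\theta\|r_n-y_n\|,\tag{5}$$

$$(1-\theta^2)\|r_n-y_n\|^2+a(1-\tau-\beta_n)\|z_n-Uz_n\|^2\le\|r_n-p\|^2-\|g_n-p\|^2.\tag{6}$$

*Proof.* The sequence $\psi_n$ is nonincreasing and at least $\min\{\psi_1,\phi/L\}$, so $\psi_n/\psi_{n+1}\to1$. The step size rule gives

$$\|z_n-y_n\|=\psi_n\|Ay_n-Ar_n\|\le\phi\frac{\psi_n}{\psi_{n+1}}\|r_n-y_n\|,$$

and (5) follows. Inequality (4) is (1) for $y_n$, because $r_n-\psi_nAr_n-y_n=r_n-z_n-\psi_nAy_n$.

Pseudomonotonicity gives $\langle Ay_n,p-y_n\rangle\le0$. By (4), the last term is therefore nonpositive in the identity

$$\|z_n-p\|^2=\|r_n-p\|^2-\|r_n-y_n\|^2+\|z_n-y_n\|^2+2\langle r_n-z_n,p-y_n\rangle.$$

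Expanding $g_n-p=(z_n-p)-\beta_n(z_n-Uz_n)$ and using (2), we get

$$\|g_n-p\|^2\le\|z_n-p\|^2-\beta_n(1-\tau-\beta_n)\|z_n-Uz_n\|^2.$$

These two relations, (5) and $\beta_n>a$ give (6). □

**Theorem 4.3.** *Assume (A1)–(A6) and (B1)–(B3). There is exactly one point $p$ with $p=P_\Omega(I-D+\gamma f)(p)$, or equivalently with*

$$p\in\Omega,\qquad\langle(D-\gamma f)p,p-q\rangle\le0\quad\text{for all }q\in\Omega.\tag{7}$$

*The sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $p$.*

*Proof.* By Lemma 2.2 and (1), for every $t>0$ the solutions of (7) are the fixed points of $P_\Omega(I-tD+t\gamma f)$. For small $t$, (3) shows that this map is a contraction with constant $1-t\mu$. Hence $p$ exists and is unique.

Put $w=\gamma f(p)-Dp$ and $s_n=\|x_n-p\|$, and fix $\eta>0$.

**Claim 1.** For all large $n$,

$$s_{n+1}\le\max\{2\eta,\ s_n-\mu\eta\alpha_n\}.\tag{8}$$

Suppose that (8) fails for all $n$ in an infinite set $N$. In the proof of this claim, $n$ runs through $N$. We discard finitely many indices so that (5) and (6) hold, (3) holds with $t=\alpha_n$, and $\kappa\alpha_n\le\frac12$. The failure of (8) and the bound $\|r_n-x_n\|\le\varepsilon_n$ give

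$$s_{n+1}>2\eta,\qquad\|r_n-p\|\le s_{n+1}+\mu\eta\alpha_n+\varepsilon_n.\tag{9}$$

Let $\Delta_n=\|r_n-p\|-\|g_n-p\|$, which is nonnegative by (6). Take the inner product of

$$x_{n+1}-p=(I-\alpha_nD)(g_n-p)+\alpha_n\gamma\big(f(r_n)-f(p)\big)+\alpha_nw\tag{10}$$

with the unit vector $e_n=(x_{n+1}-p)/s_{n+1}$. This yields

$$
\begin{aligned}
s_{n+1}&\le(1-\kappa\alpha_n)\|g_n-p\|+\alpha_n\gamma\rho\|r_n-p\|+\alpha_n\langle w,e_n\rangle\\
&\le(1-\mu\alpha_n)\|r_n-p\|-\tfrac12\Delta_n+\alpha_n\langle w,e_n\rangle.
\end{aligned}\tag{11}
$$

Insert (9), cancel $s_{n+1}$ and divide by $\alpha_n$:

$$\mu s_{n+1}+\frac{\Delta_n}{2\alpha_n}\le\mu\eta+\frac{\varepsilon_n}{\alpha_n}+\langle w,e_n\rangle.\tag{12}$$

The right side of (12) is bounded, so $s_{n+1}=O(1)$ and $\Delta_n=O(\alpha_n)$. By (9) and $\Delta_n\ge0$, the points $r_n$ and $g_n$ are bounded too. The right side of (6) is thus at most $2\|r_n-p\|\Delta_n=O(\alpha_n)$. By (B1) and (B3), we obtain $r_n-y_n\to0$ and $z_n-Uz_n\to0$. Consequently $z_n-y_n\to0$ by (5), and

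$$g_n-z_n=\beta_n(Uz_n-z_n)\to0,\qquad x_{n+1}-g_n=\alpha_n\big(\gamma f(r_n)-Dg_n\big)\to0.$$

After passing to an infinite subset of $N$, the points $x_{n+1}$, $z_n$ and $y_n$ therefore have a common weak limit $q$. Demiclosedness gives $q\in F(U)$. Since $r_n-z_n\to0$ and $\inf\psi_n>0$, inequality (4) and Lemma 4.1 give $q\in VI(C,A)$.

Now (7) implies $\langle w,x_{n+1}-p\rangle\to\langle w,q-p\rangle\le0$. As $s_{n+1}>2\eta$, it follows that $\limsup\langle w,e_n\rangle\le0$. Letting $n\to\infty$ in (12) gives $2\mu\eta\le\mu\eta$, a contradiction.

**Claim 2.** $s_n\le2\eta$ for all large $n$.

Since $\sum\alpha_n=\infty$ and $s_n\ge0$, the inequality $s_{n+1}\le s_n-\mu\eta\alpha_n$ fails infinitely often. By Claim 1, $s_m\le2\eta$ for some $m$ from which (8) holds onward. Then (8) keeps $s_n\le2\eta$ for all $n\ge m$.

As $\eta>0$ was arbitrary, $x_n\to p$. □

The choice $D=I$, $\gamma=\bar\gamma=1$ gives the corrected form of [7, Corollary 4.5].

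**Corollary 4.4.** *Assume (A1)–(A4) and (B1)–(B3), and let $f:H\to H$ be a contraction. Then Algorithm 3.1 with $x_{n+1}=\alpha_nf(r_n)+(1-\alpha_n)g_n$ converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

**Remark 4.5.** The argument relates to earlier work as follows.

(i) The idea of examining only the indices at which the error fails to decrease comes from Maingé [9] and Saejung and Yotkaew [8]. Related arguments, in which the error decreases while the iterate is far from the target, occur in the analysis of hybrid steepest descent by Yamada and Ogura [16]. The simplification here is to apply the idea to the unsquared distance, with a margin $\mu\eta\alpha_n$. Then (12) gives boundedness, vanishing residuals and the final contradiction.

(ii) The statement of Lemma 4.1 is known; it is contained in the proofs of [5, Lemma 3.2] and [7, Lemma 4.2]. Our proof adapts Minty's classical segment device. It uses pseudomonotonicity only between points of $C$, as does the rest of this paper.

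(iii) The estimates of Lemma 4.2 are known [1,4,5,7]. Deriving them from (4) amounts to reading Tseng's step as an inexact proximal step, as Solodov and Svaiter do [17].

(iv) Estimate (3) is the usual one from steepest descent methods; see, for example, [18, Lemma 3.2]. It does not require $D$ to be self-adjoint. Using small $t$ also avoids the bound $\|I-D\|\le1-\bar\gamma$ invoked in [7], which does not follow from (A5).

## 5 An example

We show that (B3) cannot be omitted, or even weakened to boundedness of $\alpha_n/(1-\tau-\beta_n)$. Failures of this kind are known for Halpern-type iterations; see Suzuki [19], whose work suggested the use of alternating parameters, and Wang [20].

**Example 5.1.** Let $H=C=\mathbb R$, $A=0$, $Ux=-x$, $D=I$ and $f\equiv1$. Condition A holds with $\tau=0$, $\gamma=\bar\gamma=1$ and $\rho=\frac12$, and $\Omega=\{0\}$. For $k\ge1$ put $t_k=1/(k+2)$, and choose

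$$\alpha_{2k-1}=\frac{t_k}{2},\qquad\alpha_{2k}=t_k,\qquad\beta_n=1-\frac{\alpha_n}{2},\qquad\varepsilon_n=\alpha_n^2,\qquad\delta_n=0,\qquad x_0=x_1=1.$$

Then (B1) and (B2) hold with $a=\frac12$, and $\alpha_n/(1-\tau-\beta_n)=2$ for all $n$.

Here $z_n=y_n=r_n=x_n$ and $g_n=-(1-\alpha_n)x_n$, so

$$x_{n+1}=\alpha_n-(1-\alpha_n)^2x_n.$$

Suppose that $x_{2k-1}\ge\frac16$, and write $t=t_k\le\frac13$. Two steps of the recursion give

$$x_{2k+1}=t-\frac t2(1-t)^2+(1-t)^2\Big(1-\frac t2\Big)^2x_{2k-1}\ge\frac t2+\frac{1-3t}{6}=\frac16.$$

By induction, every odd-indexed iterate is at least $\frac16$. Thus $\{x_n\}$ does not converge to the only point of $\Omega$, although all the printed hypotheses of [7, Theorem 4.4] hold.

## 6 Conclusion

The strong convergence theorem of [7] holds once (B3) is added to its hypotheses, and in particular whenever $\limsup\beta_n<1-\tau$. Without such a condition it is false. The proof requires only the standard one-step estimate, a segment argument for weak limits, and inequality (12).
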